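# A Self-Scaling Multiplier Algorithm with Near-Optimal Gradient Counts for Every Constraint of a Convex Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how often each function of a high-dimensional convex program must be differentiated in the worst case, when function values and arithmetic are not charged. The functions may be smooth, Hölder smooth or merely Lipschitz, in any mixture, and each has its own tolerance. The domain is a known compact convex set of diameter $R$.

A single deterministic multiplier algorithm, which is given no smoothness constants, differentiates the $i$th function no more often, up to logarithms, than is needed to treat such a function alone on a set of diameter $R_i$, where $\sum R_i^2\le R^2$. Conversely, every such division of $R^2$ can be forced on any algorithm whose queries are bounded in number and norm. When the constraint tolerances are small enough, the count for a smooth constraint is also bounded through its slack at nearly optimal points, and its scaling enters that bound only logarithmically.

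---

Let $X\subset E^n$ be a known compact convex set of diameter at most $R$. We study the convex program (NLP)

$$\underset{x\in X}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \text{ for } i=1,\ldots,m. \tag{1}$$

We assume that it is feasible, denote its optimal value by $f^*$, and write $g_0=f$. Each $g_i$ is convex on $E^n$. An oracle returns, on separate requests, its value or a subgradient $\nabla g_i(x)$, which we call a gradient. We assume that for some $M_i>0$ and $p_i\in[1,2]$,

$$g_i(y)\le g_i(x)+\langle\nabla g_i(x),y-x\rangle+M_i\|y-x\|^{p_i}\quad\text{for all }x,y\in E^n. \tag{2}$$

The case $p_i=2$ covers functions with Lipschitz gradient, and $p_i=1$ covers nonsmooth Lipschitz functions. Given tolerances $\epsilon_0,\ldots,\epsilon_m>0$, we seek $x\in X$ with

$$f(x)\le f^*+\epsilon_0,\qquad g_i(x)\le\epsilon_i\ \text{ for } i=1,\ldots,m. \tag{3}$$

Murphy [12] proposed correcting trial multipliers by percentages, and made two claims for his algorithm. It is self-scaling, so the user need not balance the constraints. Also, a nonbinding constraint is a small burden, because its gradient is seldom required even though it must be carried along. His rate analysis is asymptotic and does not count evaluations. The two claims lead to one question: if the values of all constraints are available, how many gradients must be spent on each one?

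Let $N_i$ be the number of evaluations of $\nabla g_i$, and let $G_i>0$ bound $\|\nabla g_i\|$ on $X$. Put

$$T_i(\rho)=1+\Big(\frac{M_i\rho^{\,p_i}}{\epsilon_i}\Big)^{2/(3p_i-2)},\qquad \Lambda=\log\Big(m+2+\max_i\frac{G_iR}{\epsilon_i}\Big). \tag{4}$$

Up to a constant, $T_i(\rho)$ is the classical dimension-free complexity of minimizing one function satisfying (2) to accuracy $\epsilon_i$ on a ball of diameter $\rho$ [8, 13]. Throughout, $C$ and $c$ denote positive absolute constants.

Our main result, Theorem 3, gives a deterministic algorithm that attains (3) with

$$N_i\le C\Lambda^5\,T_i(R_i)\ \text{ for all } i,\qquad\text{for some } R_0,\ldots,R_m\ge0 \text{ with }\sum_{i=0}^m R_i^2\le R^2. \tag{5}$$

The algorithm is not told $M_i$, $p_i$ or $G_i$. It requires the exact solution of explicit convex subproblems that involve no oracle calls. Theorem 4 shows that in high dimension every choice of the $R_i$ can be forced, by placing the functions in orthogonal subspaces. In the worst case, therefore, coupling among the constraints costs only logarithmic factors.

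For example, suppose that all $p_i=2$ and $M_iR^2/\epsilon_i=\kappa$. Apart from logarithms, the $k$th most used function is then differentiated at most $1+\sqrt{\kappa/k}$ times. This bound for the smooth functions survives the addition of nonsmooth or badly conditioned constraints.

The closest earlier methods for (1) are those of Nesterov [14, Section 2.3] and Zhang and Lan [19]. They use an optimal or nearly optimal number of iterations, but differentiate every constraint at each iteration. In the example this costs about $m\sqrt\kappa$ gradients. Methods that adapt to unknown or unequal smoothness [5, 15, 20] likewise have one iteration count for all functions.

For the maximum of $m$ normalized smooth functions, Carmon, Jambulapati, Jin and Sidford [3] use about $m\epsilon^{-1/3}+\epsilon^{-2}$ evaluations. They also prove a lower bound of order $m\epsilon^{-1/3}+\sqrt{m/\epsilon}$ when values are charged [2], so (5) cannot hold for values as well. Values and subgradients are counted separately for finite maxima in [7].

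Separate counts for the terms of a *sum* are provided by gradient sliding [9, 10, 11] and, in expectation, by nonuniform sampling [1]. We know of no earlier bound of the form (5) for constraints.

Our algorithm differs from Murphy's, but keeps three of its features: a transformation that is bounded below, a positive floor on the weights, and corrections by percentages. It also replaces each constraint by a transformed one. For $b\in X$ and $r\ge1$ define

$$h(z)=\frac4{\epsilon_i}\Big[r\,g_i\Big(b+\frac{z-b}{r}\Big)-(r-1)g_i(b)\Big]. \tag{6}$$

Contractions of this kind are used for acceleration by Doikov and Nesterov [6]. Here every constraint will choose its own $r$ and $b$, on its own schedule. The following preliminary result makes that possible.

**Theorem 1.** *Write $p=p_i$ and $\delta_i(r)=\big(\epsilon_i r^{p-1}/(4M_i)\big)^{1/p}$.*

*a) The function $h$ is convex and $h\le4g_i/\epsilon_i$. On $X$ we have $\|\nabla h\|\le4G_i/\epsilon_i$.*

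*b) For all $z,w$,*

$$h(w)\le h(z)+\langle\nabla h(z),w-z\rangle+\big(\|w-z\|/\delta_i(r)\big)^p.$$

*c) Let $z(\cdot)$ be piecewise constant, and let $x'=z-x$ with $x(a)=b$. If $a\le t\le a+1/r$ and $h(z(u))\le2$ for $a\le u<t$, then*

$$g_i(x(t))-\epsilon_i/2\le\exp(a-t)\,\big(g_i(b)-\epsilon_i/2\big).$$

**Proof:** Parts a and b follow from convexity, (2), and the formula $\nabla h(z)=(4/\epsilon_i)\nabla g_i(b+(z-b)/r)$.

For part c put $\theta=1-\exp(a-t)\le1/r$. Then $x(t)=(1-\theta)b+\theta\bar z$, where $\bar z$ is an average of the points $z(u)$, so that $h(\bar z)\le2$. Write

$$x(t)=(1-r\theta)\,b+r\theta\,\big(b+(\bar z-b)/r\big).$$

Convexity now gives

$$g_i(x(t))\le(1-\theta)g_i(b)+\theta\epsilon_ih(\bar z)/4\le(1-\theta)g_i(b)+\theta\epsilon_i/2.\qquad∎$$

## The Algorithm

We first treat the system

$$x\in X,\qquad g_i(x)\le0\ \text{ for }i=0,\ldots,m, \tag{7}$$

which may be inconsistent. Later $g_0$ will be $f$ minus a trial value.

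Fix $x^0\in X$ and assume $g_i(x^0)\le2G_iR$ for all $i$, as will be the case in our application. Let $t^*$ be the least number $t\ge1$ with $\exp(-t)g_i(x^0)\le\epsilon_i/2$ for all $i$. Then $t^*\le C\Lambda$.

For $s>0$ define

$$\varphi(s)=\frac1{\log_2(1+s)},\qquad\text{so that}\qquad-\varphi'(s)=\frac{\log2}{(1+s)\log^2(1+s)}. \tag{8}$$

Put $\varphi(s)=+\infty$ for $s\le0$. This function is positive, decreasing and convex, and $\varphi(1/2)<2$.

The algorithm keeps a clock $t$, a trial point $z$, an averaged point $x$, and an affine function $A$. Each constraint has a *level* $r_i$ and one open *window*.

To **open** a window for constraint $i$, form $h_i$ by (6) with $r=r_i$ and with $b$ equal to the current $x$. Let $\ell_i$ be the tangent plane of $h_i$ at the current $z$, and give it the weight

$$\lambda_i=\frac{R^2}{24(m+1)t^*r_i^2}. \tag{9}$$

The window *expires* when the clock has advanced by $1/r_i$.

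To **close** the window, record the number $\gamma_i$ computed in Step 1 below, and add to $A$ the affine function

$$w\mapsto\lambda_i\varphi(s_i)+\gamma_i\big(\ell_i(w)-\ell_i(z)\big). \tag{10}$$

**Step 0:** Set $t=0$, $x=z=x^0$, $A=0$, $W=0$, and all $r_i=1$. Open a window for every constraint.

**Step 1:** Let $z$ minimize over $X$ the function

$$P(w)=\tfrac12\|w-x^0\|^2+A(w)+\sum_{i=0}^m\lambda_i\varphi\big(1-\ell_i(w)\big). \tag{11}$$

Put $s_i=1-\ell_i(z)$ and $\gamma_i=-\lambda_i\varphi'(s_i)$. Let $u_i$ be $\gamma_i$ plus all numbers recorded so far for constraint $i$. Stop and report inconsistency if $P$ is identically infinite on $X$, or if

$$2W+\tfrac12\sum_iu_i>R^2. \tag{12}$$

**Step 2:** If $h_i(z)\le2$ for all $i$, go to Step 3. Otherwise choose $i$ with $h_i(z)>2$, and compute the tangent plane $\ell'$ of $h_i$ at $z$. Put

$$e=h_i(z)-\ell_i(z),\qquad d=\nabla\ell'-\nabla\ell_i.$$

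Do one of the following, and return to Step 1.

- *Correction.* If $\gamma_i\|d\|^2\le e$, replace $\ell_i$ by $\ell'$, and add $\gamma_ie/8$ to both $\lambda_i$ and $W$.
- *Break.* Otherwise close the window. If this is the $r_i$th break of constraint $i$ at its present level, double $r_i$. Then open a new window.

**Step 3:** With $z$ fixed, advance the clock and let $x'=z-x$, until $t=t^*$ or some window expires. If $t=t^*$, return $x$. Otherwise close the expired windows, open new ones in their place, and return to Step 1.

All oracle calls are at points of $X$. The function (11) is a modified barrier function in the sense of Polyak [16], and $\gamma_i$ is its multiplier estimate. The gain from a correction is computed as in dual coordinate ascent [17]. Raising the weights of violated constraints also recalls Clarkson's method [4].

At level $r$ a constraint has at most $r$ breaks and $rt^*$ expirations. Hence

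$$\text{a constraint opens at most }3rt^*\text{ windows at level }r. \tag{13}$$

The levels are powers of two, so the initial weights (9) of all windows sum to at most $R^2/4$.

We next show that the answers are correct. Termination is proved in Lemma 2.

**Theorem 2.** *Whenever Step 1 finds a minimizer,*

$$2W+\sum_{i=0}^mu_i\Big(\frac12-\frac{4g_i(w)}{\epsilon_i}\Big)\le R^2\quad\text{for every }w\in X. \tag{14}$$

*If the algorithm reports inconsistency, then (7) has no solution. If it returns $x$, then $g_i(x)\le\epsilon_i$ for all $i$.*

**Proof:** Let $D=P(z)$. Let $\bar P$ be obtained from $P$ by replacing each term of the sum in (11) by its tangent (10). Then $\bar P$ is a quadratic with identity Hessian, and it has the same value and gradient at $z$ as $P$. The optimality of $z$ gives

$$\bar P(w)\ge D+\tfrac12\|w-z\|^2\quad\text{for }w\in X. \tag{15}$$

We first show that $D\ge4W$. Initially $D\ge0$. After windows are closed and opened, the new function (11) is at least $\bar P$, because $\varphi$ is convex and positive. So these operations do not decrease $D$.

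After a correction, the new $i$th term is at least $\lambda_i\varphi(s_i)+\gamma_i(\ell'(w)-\ell_i(z))$, where $\lambda_i$ and $\ell_i$ denote the old weight and plane. By (15), the new function is at least

$$\bar P(w)+\gamma_i\big(e+\langle d,w-z\rangle\big)\ \ge\ D+\gamma_ie-\tfrac12\gamma_i^2\|d\|^2\ \ge\ D+\tfrac12\gamma_ie.$$

Since $W$ increases by $\gamma_ie/8$, the inequality $D\ge4W$ is preserved.

Next we bound $\bar P$ from above. Every window, open or closed, contributes one term of the form (10). By convexity of $\varphi$ and Theorem 1a, this term satisfies

$$\lambda_i\big[\varphi(s_i)+\varphi'(s_i)(\tfrac12-s_i)\big]+\gamma_i\big(\ell_i(w)-\tfrac12\big)\le2\lambda_i+\gamma_i\Big(\frac{4g_i(w)}{\epsilon_i}-\frac12\Big).$$

The weights of all windows sum to at most $R^2/4+W$. Therefore

$$4W\le\bar P(w)\le\frac{R^2}2+2\Big(\frac{R^2}4+W\Big)+\sum_iu_i\Big(\frac{4g_i(w)}{\epsilon_i}-\frac12\Big),$$

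which is (14).

If $w$ solves (7), then every $\ell_i(w)\le0$, so $P(w)$ is finite. Moreover, (14) excludes (12). Thus inconsistency is never reported wrongly.

Finally, the clock runs only while $h_i(z)\le2$ for all $i$. Apply Theorem 1c to the successive windows of constraint $i$. This gives

$$g_i(x(t^*))\le\epsilon_i/2+\exp(-t^*)g_i(x^0)\le\epsilon_i.\qquad∎$$

## Convergence Rate Results

Consider any finite initial portion of a run. From now on $u_i$ denotes its value at the last execution of Step 1 that did not stop the algorithm, or zero if there was none. It includes every number recorded for constraint $i$. By (12) and (14),

$$\sum_iu_i\le2R^2,\qquad-\sum_iu_i\frac{g_i(w)}{\epsilon_i}\le\frac{R^2}4\quad\text{for all }w\in X. \tag{16}$$

The first lemma shows that a constraint can reach a high level only by accumulating a large multiplier.

**Lemma 1.** *For every $i$, $r_i\le C\,T_i(\sqrt{u_i})$ and $\log r_i\le C\Lambda$.*

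**Proof:** Consider a break at level $r$, and write $\delta=\delta_i(r)$ and $p=p_i$. We have $d\ne0$. Also $e>1$, since $h_i(z)>2$ and $\ell_i(z)<1$.

The function $h_i-\ell_i$ is nonnegative on $E^n$. Evaluating it at $z-\rho d/\|d\|$ and using Theorem 1b gives

$$0\le e-\rho\|d\|+(\rho/\delta)^p\quad\text{for all }\rho>0.$$

The choice $\rho=\delta e^{1/p}$ yields $\|d\|\le2e^{1-1/p}/\delta$. Thus the recorded number satisfies

$$\gamma_i>\frac e{\|d\|^2}\ge\frac{\delta^2e^{2/p-1}}4\ge\frac{\delta^2}4.$$

There is nothing to prove if $r_i=1$. Otherwise there were $r=r_i/2$ breaks at level $r$, so

$$u_i\ge\frac{r\,\delta_i(r)^2}4=\frac14\,r^{(3p-2)/p}\Big(\frac{\epsilon_i}{4M_i}\Big)^{2/p}.$$

This proves the first assertion.

By Theorem 1a we also have $\|d\|\le8G_i/\epsilon_i$, so each break records at least $(\epsilon_i/8G_i)^2$. Now (16) gives $r\le128(G_iR/\epsilon_i)^2$, which proves the second assertion. ∎

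The second lemma uses the fact that each correction raises a weight by a definite percentage.

**Lemma 2.** *The algorithm terminates, whether or not (7) is consistent. It evaluates $\nabla g_i$ at most $C\Lambda^4T_i(\sqrt{u_i})$ times.*

**Proof:** At a correction, $e>2-\ell_i(z)=1+s_i$. Since $\ell_i$ is tangent to $h_i$ at a point of $X$, we also have $e\le8G_iR/\epsilon_i$. Hence $\log(1+s_i)\le C\Lambda$, and (8) gives

$$\frac{\gamma_ie}{8}\ge\frac{\lambda_i\log2}{8\log^2(1+s_i)}\ge\frac{c\,\lambda_i}{\Lambda^2}.$$

Each correction therefore multiplies $\lambda_i$ by at least $1+c/\Lambda^2$.

By (9) and Lemma 1, the weight starts at no less than $R^2\exp(-C\Lambda)$. Whenever Step 2 is reached, it is at most $R^2/4+W\le R^2$. So a window contains at most $C\Lambda^3$ corrections. It uses at most two other gradients, one for its opening and one for a break.

By (13), constraint $i$ has at most $6r_it^*$ windows in all, and Lemma 1 gives the stated bound. Every return to Step 1 follows a gradient evaluation, so the run is finite. ∎

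We now return to NLP. Part of the result uses the following condition, which says that the constraint tolerances are small compared with the objective tolerance:

$$f(x)\ge f^*-\epsilon_0\quad\text{whenever }x\in X\text{ and }g_i(x)\le\epsilon_i\text{ for }i=1,\ldots,m. \tag{17}$$

It holds, for example, if NLP has Lagrange multipliers with $\sum_{i\ge1}\lambda_i^*\epsilon_i\le\epsilon_0$.

**Theorem 3.** *Let NLP be feasible and satisfy (2). A deterministic algorithm, given only $X$, $R$, the tolerances and the oracles, finds a point satisfying (3). There are numbers $R_0,\ldots,R_m\ge0$ with the following properties.*

*a) $N_i\le C\Lambda^5T_i(R_i)$ for all $i$, and $\sum_{i=0}^mR_i^2\le R^2$.*

*b) If (17) holds, then every feasible $\bar x$ with $f(\bar x)\le f^*+\epsilon_0$ satisfies*

$$\sum_{i=1}^mR_i^2\,\frac{|g_i(\bar x)|}{\epsilon_i}\le R^2. \tag{18}$$

*In that case each constraint with $p_i=2$ has*

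$$N_i\le C\Lambda^5\Bigg(1+R\sqrt{\frac{M_i}{\epsilon_i+|g_i(\bar x)|}}\Bigg). \tag{19}$$

**Proof:** Run the algorithm once with $g_0\equiv0$. It returns a point $\hat x$ that meets the constraint tolerances. Put $a=f(\hat x)-R\|\nabla f(\hat x)\|$, which is a lower bound for $f^*$.

While $\Delta=f(\hat x)-a$ exceeds $\epsilon_0$, run the algorithm afresh with $g_0=f-a-\Delta/3$ and with tolerance $\Delta/3$ for $g_0$. If it reports inconsistency, increase $a$ by $\Delta/3$. Otherwise replace $\hat x$ by the returned point.

By Theorem 2, $a$ remains a lower bound, and $\Delta$ falls to at most two thirds of its previous value. Initially $\Delta\le G_0R$. So there are at most $C\Lambda$ runs, and the last $\hat x$ satisfies (3).

In each run $g_i(x^0)\le2G_iR$ for all $i$. For $i\ge1$ this follows from feasibility, and for $i=0$ from the initial choice of $a$. The tolerance for $g_0$ is always at least $\epsilon_0/3$, so Lemma 2 applies with the quantities (4), after a change of constant.

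Let $\bar u_i$ be the mean of $u_i$ over the runs, and put $R_i^2=\bar u_i/17$. The function $u\mapsto T_i(\sqrt u)$ is concave, because $p_i/(3p_i-2)\le1$. Lemma 2, Jensen's inequality and the first inequality of (16) prove part a.

For part b, condition (17) gives

$$f(\bar x)\le f(\hat x)+2\epsilon_0\le a+3\Delta$$

in every run after the first. So in every run $g_0(\bar x)$ is at most eight times its tolerance. Taking $w=\bar x$ in (16), we obtain

$$\sum_{i\ge1}u_i\frac{|g_i(\bar x)|}{\epsilon_i}\le\frac{R^2}4+8u_0\le17R^2.$$

Averaging over the runs proves (18). Parts a and b together give $R_i^2/\epsilon_i\le2R^2/(\epsilon_i+|g_i(\bar x)|)$, which proves (19). ∎

Each pass through Step 1 leads to a bounded number of values of each function. The number of values is thus also bounded independently of $n$.

The ratio $M_i/|g_i(\bar x)|$ does not change when $g_i$ is multiplied by a positive constant. Provided (17) holds, a smooth constraint with some slack at a nearly optimal point therefore has a bound in which its scale and tolerance appear only through $\Lambda$. Under the linear independence assumption used in [12], the bound can be expressed through the optimal multipliers.

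**Corollary 1.** *Let all $p_i=2$. Let $x^*\in\operatorname{int}X$ be optimal, with linearly independent binding gradients and multipliers $\lambda_i^*$. Suppose $\sum_{i\ge1}\lambda_i^*\epsilon_i\le\epsilon_0$. A nonbinding constraint has*

$$N_i\le C\Lambda^5\Big(1+R\sqrt{M_i/|g_i(x^*)|}\Big).$$

*There is a constant $K$, depending on the problem but not on the tolerances, such that for all sufficiently small $\epsilon_0$ a binding constraint has*

$$N_i\le C\Lambda^5\Big(1+R\sqrt{\lambda_i^*M_i/\epsilon_0}+K\epsilon_0^{-1/4}\Big).$$

**Proof:** For the first bound take $\bar x=x^*$ in (19).

For the second, choose $v$ with $\langle\nabla g_i(x^*),v\rangle=-1$ and orthogonal to the other binding gradients. Choose $w$ having inner product $-1$ with every binding gradient. Fix $K_1>\|v\|^2\max_jM_j$, and put $\bar x=x^*+\tau v+K_1\tau^2w$.

By (2) and the Kuhn-Tucker conditions, there is a constant $K_2>0$ such that, for small $\tau>0$, this point is feasible and

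$$g_i(\bar x)\le-\tau,\qquad f(\bar x)\le f^*+\lambda_i^*\tau+K_2\tau^2.$$

Take $1/\tau=2\lambda_i^*/\epsilon_0+\sqrt{2K_2/\epsilon_0}$ and apply (19). ∎

The leading term is the cost of minimizing the single Lagrangian term $\lambda_i^*g_i$ to accuracy $\epsilon_0$. The algorithm attains it without knowing $\lambda_i^*$.

**Corollary 2.** *Let $f_1,\ldots,f_m$ be convex and satisfy (2) with $p_i=2$, and let $G\ge\epsilon/R$ be a known bound for their gradients on $X$. Let $\Phi:E^m\to E^1$ be a known convex function, nondecreasing and 1-Lipschitz in each argument. Then $\Phi(f_1(x),\ldots,f_m(x))$ can be minimized over $X$ to accuracy $\epsilon$, deterministically, with at most*

$$C\log^5(m+2+GR/\epsilon)\,\big(1+R\sqrt{M_i/\epsilon}\big)$$

*gradients of $f_i$, for all $i$ at once.*

**Proof:** Introduce variables $y_i$ with $|y_i|\le R/\sqrt m$, and put $\xi_i=f_i(x^0)+2G\sqrt m\,y_i$. The enlarged domain has diameter at most $\sqrt5R$. Minimize $\Phi(\xi)$ subject to $f_i(x)-\xi_i\le0$, with $\epsilon_0=\epsilon/2$ and $\epsilon_i=\epsilon/(2m)$. The objective is Lipschitz, so (2) holds for it with $p_0=1$.

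Any point meeting the constraint tolerances has $\Phi(f_1(x),\ldots,f_m(x))\le\Phi(\xi)+\epsilon/2$. This gives both (17) and the required accuracy. For each $i$, apply (19) to the point obtained from an optimal $x$ by setting $\xi_j=f_j(x)$ for all $j$ and then raising $\xi_i$ by $\epsilon/2$. ∎

We next show that Theorem 3a cannot be improved beyond its logarithmic factor. The proof uses the smoothed maxima of Guzmán and Nemirovski [8], placed in random orthogonal subspaces as in Woodworth and Srebro [18].

**Theorem 4.** *Fix $m$, $R$, all $\epsilon_i,M_i,p_i$, and numbers $R_i\ge0$ with $\sum_{i=0}^mR_i^2\le R^2$. Fix also any $Q$ and any $\rho\ge R$. For all sufficiently large $n$ there is a distribution of feasible programs, on the ball $X$ of diameter $R$ about the origin, that satisfy (2) and*

$$G_iR/\epsilon_i\le M_iR^{p_i}/\epsilon_i+8\sqrt{m+1}, \tag{20}$$

*with the following property. Let an algorithm, possibly randomized, request at most $Q$ values and gradients, at points of norm at most $\rho$. Then with probability at least $0.99$, either its output fails (3), or $N_i\ge c\,T_i(R_i)$ for every $i=0,\ldots,m$.*

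**Proof:** *The functions.* Fix $i$, and drop the index from $M_i,p_i,\epsilon_i$. Let $k$ be the largest positive integer with

$$32^{-p}MR_i^{\,p}\,k^{1-3p/2}>\epsilon, \tag{21}$$

if one exists. Put $a=R_i/(8\sqrt k)$ and $\eta=a/(4k)$. On $E^k$ define

$$F(y)=\max\Big\{0,\ \max_{j\le k}(2a-4\eta j-y_j)\Big\},\qquad F_\eta(y)=\min_w\Big\{F(w)+\frac{\|w-y\|^2}{2\eta}\Big\},$$

and let $\psi_i=\frac12M\eta^{p-1}F_\eta$.

Since $F$ is convex and 1-Lipschitz, its Moreau envelope $F_\eta$ is convex and 1-Lipschitz, has a $1/\eta$-Lipschitz gradient, and lies between $F-\eta/2$ and $F$. Its gradient at $y$ is a subgradient of $F$ at a point within distance $\eta$ of $y$. Its linearization error at distance $s$ is at most

$$\min\{s^2/(2\eta),\,2s\}\le2\eta^{1-p}s^p.$$

Hence $\psi_i$ satisfies (2). It has three further properties.

1. It vanishes at $(2a,\ldots,2a)$, a point of norm $R_i/4$.
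2. If $|y_j|\le\eta/2$ for all $j>l$, then $\nabla\psi_i(y)$ is supported on the first $l+1$ coordinates. Indeed, within distance $\eta$ of $y$, piece $l+1$ of $F$ exceeds every later piece by at least $\eta$.
3. If $|y_k|\le\eta/2$, then $F_\eta(y)\ge a/2$, and so $\psi_i(y)>\epsilon$ by (21).

If (21) has no solution, take $k=1$, $a=R/(4\sqrt{m+1})$, $\eta=a/4$ and $\psi_i(y)=2\epsilon(1-y/a)$. Properties 2 and 3 still hold, and $\psi_i(a)=0$. In both cases $k\ge c\,T_i(R_i)$.

Let $V=(V_0,\ldots,V_m)$ be a uniformly random matrix with orthonormal columns, where the block $V_i$ has the $k$ columns just specified. Let $J$ be the total number of columns. Set $g_i(x)=\psi_i(V_i^Tx)$. These functions satisfy (20), and they vanish at a common point of squared norm at most $R^2/8$. Thus the program is feasible and $f^*\le0$.

*What the algorithm learns.* An output outside $X$ fails, and we treat any other output as a final value request. Consider a simulated oracle that discloses $V^Tw$ at every queried point $w$. At each gradient request for $g_i$, it then also reveals the next column of $V_i$, if one remains. It passes to the algorithm the true values, and the gradients with their components along unrevealed columns deleted. These answers depend only on the disclosed data.

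Let $H$ be the span of the queried points and revealed columns, and let $\Pi$ be the projection onto $H$. Put

$$\Psi=\sum_{v\text{ unrevealed}}\|\Pi v\|^2=\|\Pi V\|_F^2-(\text{number of revealed columns}).$$

Revealing a column adds at most one dimension to $H$, and hence at most $1$ to $\|\Pi V\|_F^2$. It therefore does not increase $\Psi$.

A query adds at most one unit vector $q\perp H$ to the span, and increases $\Psi$ by $\|V^Tq\|^2$. Given the earlier data and the algorithm's random choices, the law of $V$ is invariant under orthogonal maps that fix $H$ pointwise. So the expected increase is at most $J/(n-\dim H)$.

The expected sum of all increases is thus at most $(Q+1)J/(n-J-Q-1)$, which tends to zero as $n\to\infty$. By Markov's inequality, for large $n$, with probability at least $0.99$ the number $\rho\sqrt\Psi$ stays below every $\eta/2$ throughout the run.

On that event, property 2 shows inductively that the simulated answers are the true ones. If fewer than $k$ gradients of some $g_i$ were requested, the last column of $V_i$ is unrevealed. Property 3 then shows that the output fails (3). ∎

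Theorems 3 and 4 settle the problem for all prices simultaneously. Suppose a gradient of $g_i$ costs $\pi_i\ge0$. For programs satisfying (2) and (20), and algorithms of the kind allowed in Theorem 4, the optimal dimension-free worst-case cost equals

$$\max\Big\{\sum_i\pi_iT_i(R_i):\ \sum_iR_i^2\le R^2\Big\}$$

to within a factor $C\Lambda^5$. Our algorithm attains this without being told the prices. When all $p_i=2$, the maximum is

$$\sum_i\pi_i+R\Big(\sum_i\frac{\pi_i^2M_i}{\epsilon_i}\Big)^{1/2}.$$

Finally, suppose that values are as expensive as gradients. The windows alone then still protect each function from the difficulty of the others.

**Theorem 5.** *Let NLP be feasible and satisfy (2) with known $M_i$ and $p_i$. A deterministic algorithm attains (3) using at most $C\Lambda^2T_i(R)$ values and gradients of $g_i$, for all $i$ at once.*

**Proof:** For system (7), fix $r_i=\lceil T_i(R)\rceil$ and use the same clock, with no weights and no breaks. Let $z$ be the point of $X$ nearest $x^0$ at which all tangent planes collected so far are nonpositive. If there is no such point, (7) is inconsistent by Theorem 1a.

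Collect a tangent plane of $h_i$ at $z$ when its window opens, and again whenever $z$ is farther than $\delta_i(r_i)$ from its last point of tangency. Run the clock when no plane is due. Then $h_i(z)\le1$ by Theorem 1b, so the output is correct by Theorem 1c.

The sets onto which $x^0$ is projected decrease. An earlier trial point $z$ and a later one $z'$ therefore satisfy

$$\|z'-x^0\|^2\ge\|z-x^0\|^2+\|z'-z\|^2.$$

Thus movement causes at most $R^2/\delta_i(r_i)^2\le16r_i$ planes for constraint $i$, while openings cause at most $r_it^*+1$. Each plane needs one gradient and at most two values. The bisection in Theorem 3 contributes a further factor $C\Lambda$. ∎

## Conclusion

For convex programs, both of the properties Murphy sought can be given a global, quantitative form. The gradient counts of the separate functions draw on one common budget $R^2$, and in high dimension no algorithm can guarantee a substantially smaller budget. Under (17), a smooth constraint is charged according to its curvature relative to its slack, and its units matter only logarithmically.

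These results concern oracle calls. We have not tried to minimize the power of $\Lambda$, analyzed inexact solution of (11), or run computational tests. It also remains open whether one algorithm can attain the gradient counts of Theorem 3, including part b, together with the value counts of Theorem 5.

## References

1. Allen-Zhu, Z., Z. Qu, P. Richtárik and Y. Yuan, "Even Faster Accelerated Coordinate Descent Using Non-Uniform Sampling," Proc. ICML, 2016.

2. Carmon, Y., A. Jambulapati, Y. Jin and A. Sidford, "Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss," arXiv:2105.01778.

3. Carmon, Y., A. Jambulapati, Y. Jin and A. Sidford, "A Whole New Ball Game: A Primal Accelerated Method for Matrix Games and Minimizing the Maximum of Smooth Functions," arXiv:2311.10886.

4. Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," J. ACM 42 (1995).

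5. Deng, Q., G. Lan and Z. Lin, "Uniformly Optimal and Parameter-free First-order Methods for Convex and Function-constrained Optimization," arXiv:2412.06319.

6. Doikov, N. and Yu. Nesterov, "Contracting Proximal Methods for Smooth Convex Optimization," SIAM J. Optimization 30 (2020).

7. Gladin, E., A. Popova and G. Babinskii, "Sampled-Max Subgradient Method for Convex Finite-Max Optimization," arXiv:2609.32872.

8. Guzmán, C. and A. Nemirovski, "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization," J. Complexity 31 (2015).

9. Ivanova, A., et al., "Oracle Complexity Separation in Convex Optimization," arXiv:2002.02706.

10. Lan, G., "Gradient Sliding for Composite Optimization," Math. Programming 159 (2016).

11. Lan, G. and Y. Ouyang, "Accelerated Gradient Sliding for Structured Convex Optimization," arXiv:1609.04905.

12. Murphy, F. H., "A Generalized Lagrange Multiplier Function Algorithm for Nonlinear Programming," Discussion Paper No. 114, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

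13. Nemirovskii, A. S. and Yu. E. Nesterov, "Optimal Methods of Smooth Convex Minimization," USSR Comput. Math. and Math. Phys. 25 (1985).

14. Nesterov, Yu., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

15. Nesterov, Yu., "Universal Gradient Methods for Convex Optimization Problems," Math. Programming 152 (2015).

16. Polyak, R., "Modified Barrier Functions (Theory and Methods)," Math. Programming 54 (1992).

17. Shalev-Shwartz, S. and T. Zhang, "Stochastic Dual Coordinate Ascent Methods for Regularized Loss Minimization," J. Machine Learning Research 14 (2013).

18. Woodworth, B. and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," Proc. NIPS, 2016.

19. Zhang, Z. and G. Lan, "Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization," arXiv:2210.05807.

20. Zoll, A. and B. Grimmer, "A Universally Optimal Primal-Dual Method for Minimizing Heterogeneous Compositions," preprint, 2025.
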